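# A Maximum Principle Approach to Product-form Bounds for Coupled Queues in the Quarter-plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which side of a product-form approximation the performance of a random walk in the quarter-plane lies. The walks describe two queues with independent arrivals, coupled processors and joint departures, and are assumed to have finite stationary means. Under a drift condition, which holds whenever serving both queues at once is at least as efficient as time-sharing, the mean and all rising factorial moments of a queue length lie between those of two explicit geometric distributions. No monotonicity is assumed and no bias terms are bounded. For every positive recurrent, non-degenerate semimartingale reflected Brownian motion in the quarter-plane, the same method places each stationary marginal between two explicit exponential distributions in the increasing convex order.

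## 1 Introduction

We study two queues in which the service of each queue depends on whether the other one is empty. The queue lengths form a random walk $R$ on $S=\{0,1,\dots\}^2$. Its stationary distribution has a geometric product form exactly when one linear combination $\kappa$ of the transition probabilities vanishes. Goseling, Boucherie and van Ommeren [14] perturb the boundary of a walk to reach a product form, and bound the resulting error by a linear program. Both of their examples, joint departures and coupled processors, belong to the class studied here. They observe that the choice of perturbation matters considerably, that a one-sided comparison is sometimes available, and that the programs can be infeasible for stable walks.

These observations raise a question. *Can the direction of the error of a product-form approximation be read off from the transition probabilities, and are there two such approximations that always err in opposite directions?*

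Our *main contribution* is an affirmative answer for this class, assuming finite means and a mild drift condition. The first approximation treats the queues as independent and solves for consistent loads. The second is the perturbation of [14] that leaves unchanged the axis on which the queue of interest is served alone. The mean queue length and all rising factorial moments lie between their values under these two approximations. The sign of $\kappa$, and whether the queue speeds up or slows down when served alone, determine which is the upper bound. Each bound requires only the solution of a quadratic equation.

The proof uses the joint tail probabilities. Two linear combinations of them solve boundary value problems with a source term of the sign of $\kappa$, so a maximum principle determines their sign. An entropy inequality controls the remaining term at the origin.

The maximum principle also applies to semimartingale reflected Brownian motion (SRBM). Two exponential approximations of its marginals are known. One is the product-form formula of Harrison and Williams [18], and the other was proposed by Dai, Miyazawa and Wu [7]. Guang, Chen, Dai and Glynn [15] obtain both as limits when the two coordinates are on widely separated scales. We show that in two dimensions they are a lower and an upper bound, for every stable choice of drift, reflection matrix and non-singular covariance matrix.

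The programs of [14] implement the Markov reward approach of van Dijk [8], which needs bounds on bias terms. Bai and Goseling [1] proved that quadratic bounds on these terms exist if every non-empty queue has negative drift in every state, and extended the programs accordingly. Our bounds are in closed form and do not need that assumption. The programs of [2, 21] use identities obtained from quadratic test functions. One such identity appears below, and our addition to it is the sign of each of its terms. Exact transforms are known for coupled processors [4, 10] and for SRBM [12]. They are contour integrals, and we are not aware that the present inequalities have been derived from them.

Stochastic comparison is another source of bounds, see [3] for coupled queues and [20] for reflection maps of network type. If both queues speed up when served alone, or both slow down, then $R$ is monotone for a suitable order and a comparison with a perturbed walk follows by coupling. In the first case the positive correlation in Lemma 3 is also an instance of Harris' inequality [16]. These arguments are unavailable if one queue speeds up and the other slows down. Ours treats all cases together. The use of tail functions is in the spirit of Siegmund duality [22], and the entropy identity is the standard one behind the Donsker–Varadhan functional [9].

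Section 2 introduces the model and the two approximations, and Section 3 gives a motivating example. The bounds are proved in Section 4. Section 5 treats routing and Brownian motion. Examples follow in Section 6 and a discussion in Section 7.

## 2 Preliminaries

### 2.1 Model

As in [14], let $C_1,C_2,C_3,C_4$ denote the positive horizontal axis, the positive vertical axis, the origin and the interior of $S$. Let $e_1,e_2$ be the unit vectors and $d=e_1+e_2$. Apart from self-loops, $R$ has the following transitions:

- from every state, steps $e_1$ and $e_2$ with probabilities $\lambda_1>0$ and $\lambda_2>0$;
- from $C_4$, steps $-e_1$, $-e_2$ and $-d$ with probabilities $\mu_1,\mu_2,\mu\ge0$;
- from $C_1$, step $-e_1$ with probability $\mu_h>0$;
- from $C_2$, step $-e_2$ with probability $\mu_v>0$.

Coupled processors have $\mu=0$, and joint departures have $\mu_1=\mu_2=0$. Only ratios of the parameters matter, so they can also be read as rates. Put
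$$a_i=\mu_i+\mu,\qquad \delta_1=\mu_h-a_1,\qquad \delta_2=\mu_v-a_2,$$
$$\kappa=\mu_h+\mu_v-\mu_1-\mu_2-\mu=\delta_1+\delta_2+\mu .$$
Thus $\delta_i$ is the change in the service rate of queue $i$ when the other queue empties. The equation $\kappa=0$ is the product-form condition of [10] for coupled processors and of [13] for joint departures.

Throughout, we assume that $a_1,a_2>0$, that $R$ is positive recurrent with stationary distribution $\pi$, and that $N=(N_1,N_2)\sim\pi$ has finite mean. For $i=1,2$ let
$$b_i=\mathbb P(N_i>0),\qquad \alpha_i=\mathbb P(N_i>0\mid N_{3-i}>0),\qquad \beta_i=\mathbb P(N_i>0\mid N_{3-i}=0).$$
Let $p=\pi(C_4)$. The covariance of the two busy indicators is
$$c=p-b_1b_2=b_1(1-b_1)(\alpha_2-\beta_2).$$
Equating arrival and departure rates gives
$$\lambda_1=\mu_hb_1-\delta_1p,\qquad \lambda_2=\mu_vb_2-\delta_2p=a_2b_1\alpha_2+\mu_v(1-b_1)\beta_2. \tag{1}$$

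### 2.2 Two geometric approximations

We state all bounds for the first queue. Those for the second follow by exchanging the coordinates.

If the queues were independent with loads $r_1,r_2$, and $\mu_v$ were replaced by $t$, then (1) would read
$$\lambda_1=r_1(\mu_h-\delta_1r_2),\qquad \lambda_2=r_2\big(a_2r_1+t(1-r_1)\big).$$
Eliminating $r_2$ gives $Q_t(r_1)=0$, where
$$Q_t(x)=\big(a_2x+t(1-x)\big)(\mu_hx-\lambda_1)-\lambda_2\delta_1x. \tag{2}$$
The choice $t=\mu_v$ is the decoupling approximation of $R$. The choice
$$t=\bar\mu_v:=\mu_v-\kappa=\mu_2-\delta_1$$
corresponds to the walk $\bar R$ obtained by perturbing the vertical axis until the product-form condition holds.

Our drift condition is
$$\Delta:=Q_t(1)=a_2(\mu_h-\lambda_1)-\lambda_2\delta_1>0 .$$
If $\lambda_2<a_2$, then $\Delta/a_2$ is the rate at which a long first queue drains.

**Lemma 1.**

1. *If $a_1/\mu_h+a_2/\mu_v\ge1$, then $\Delta>0$.*
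2. *Let $\Delta>0$ and $t\in\{\mu_v,\bar\mu_v\}$. Then $Q_t$ has a root in $(0,1)$. If $\varrho$ is the largest such root, then $b_1-\varrho$ has the sign of $\delta_1(t\alpha_2-\mu_v\beta_2)$.*

*Proof.* Substituting (1) gives
$$\Delta=a_2\mu_h\,\pi(C_3)+(a_1\mu_v+a_2\mu_h-\mu_h\mu_v)\,\pi(C_2),$$
which proves the first part.

If $\delta_1=0$, then $t\ge0$ and $\varrho=\lambda_1/\mu_h=b_1$. Otherwise let $J=(\lambda_1/\mu_h,1)$ if $\delta_1>0$, and $J=(0,1)$ if $\delta_1<0$. In the latter case $t>0$. In both cases $Q_t$ is negative at the left end of $J$ and positive at $1$. It therefore has exactly one root in $J$, where it changes sign from negative to positive. By (1) we have $b_1\in J$ and
$$Q_t(b_1)=\delta_1b_1(1-b_1)(t\alpha_2-\mu_v\beta_2).\qquad\square$$

The condition in the first part says that serving both queues at once is at least as efficient as time-sharing between the rates $\mu_h$ and $\mu_v$. It holds, for instance, if $\delta_1\le0$ or $\delta_2\le0$.

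We write $r$ and $\bar r$ for the root $\varrho$ at $t=\mu_v$ and $t=\bar\mu_v$, respectively. If $\bar R$ is a stable walk, then $\bar r$ is the parameter of its first marginal. We will need neither stability of $\bar R$ nor $\bar\mu_v>0$.

### 2.3 Problem statement

The performance measures are the normalized rising factorial moments
$$M_m=\mathbb E\binom{N_1+m}{m},\qquad m\ge0 .$$
In particular $M_1=1+\mathbb EN_1$. A geometric distribution with parameter $\varrho$ has $M_m=(1-\varrho)^{-m}$. We want to compare $M_m$ with $(1-r)^{-m}$ and $(1-\bar r)^{-m}$.

## 3 Motivating example

Take joint departures with $\lambda_1=\lambda_2=\lambda<\mu$ and $\mu_h=\mu_v=\mu^*<\mu$. For $\mu^*=0.4\mu$, the programs for $\mathbb EN_1$ in [14, Section 6.1] are infeasible once $\lambda/\mu>0.5$. Symmetry nevertheless gives some information.

**Proposition 1.** *For this walk,*
$$\mathbb EN_1=\frac{\lambda-(\mu-\mu^*)p/2}{\mu^*(1-\lambda/\mu)} .$$

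*Proof.* Let $G=\mathbb E[N_1;N_2=0]$. Second moments are finite, as the proof of Theorem 2 will show. Stationarity of $(N_1-N_2)^2$ and symmetry give $2\mu^*G=\lambda+\mu^*\pi(C_1)=2\lambda-\mu p$. Stationarity of $N_1(N_1+1)$ gives $(\mu-\lambda)\mathbb EN_1=\lambda+(\mu-\mu^*)G$. Eliminating $G$ gives the result. $\square$

Let $\mu^*=0.4\mu$ and $\lambda\uparrow\mu$. Then $p\to1$ by (1), so $(1-\lambda/\mu)\mathbb EN_1\to1.75$. For the approximations $r/(1-r)$ and $\bar r/(1-\bar r)$ the corresponding limits are $1.6$ and $1.9$. The true value lies halfway between them.

Without symmetry, the quadratic identities determine only a weighted sum of $\mathbb E[N_1;N_2=0]$ and $\mathbb E[N_2;N_1=0]$. In Corollary 1 this identity takes the form $V_0+W_0=\kappa p$, with one term for each axis. Symmetry splits $\kappa p$ equally. We will show that in general each axis receives a share between zero and one.

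## 4 A maximum principle approach to product-form bounds

Subsection 4.1 establishes the maximum principle, and Subsection 4.2 the entropy inequality. They are combined in Subsection 4.3. Subsection 4.4 considers the distance between the bounds.

### 4.1 A sign rule for the tail probabilities

Let $T(n)=\mathbb P(N_1\ge n_1,N_2\ge n_2)$. Let $X$ and $Y$ be the shifts $Xw(n)=w(n+e_1)$ and $Yw(n)=w(n+e_2)$, so that $\pi=(1-X)(1-Y)T$. Define
$$U_1=(\mu_hX-\delta_1XY-\lambda_1)T,\qquad U_2=(\mu_vY-\delta_2XY-\lambda_2)T .$$
If $R$ is started from the law of the overshoot $N-n$ given $N\ge n$, then queue $i$ has mean drift $-U_i(n)/T(n)$. For a geometric product form this law is $\pi$ and the drift is zero. Thus $U_1$ and $U_2$ measure the failure of the memoryless property.

We also use the operator
$$K=\lambda_1(X^{-1}-1)+\lambda_2(Y^{-1}-1)+\mu_1(X-1)+\mu_2(Y-1)+\mu(XY-1).$$
Let $K^\circ$ be $K$ without the term $\lambda_2(Y^{-1}-1)$.

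**Lemma 2.**

1. *$U_1(k,0)=U_2(0,k)=0$ for all $k\ge0$.*
2. *On $C_4$ we have $KU_2=0$ and*
$$(X^{-1}-1)U_1+(Y^{-1}-1)U_2=\kappa\pi. \tag{3}$$
3. *On $C_1$ we have $K^\circ U_2=-\kappa\lambda_2\pi$.*

*Proof.* The balance of flow between columns $j$ and $j+1$ is
$$\lambda_1\mathbb P(N_1=j)=\mu_h\mathbb P(N_1=j+1)-\delta_1\mathbb P(N_1=j+1,\ N_2>0).$$
Summing over $j\ge k$ gives $U_1(k,0)=0$. The same argument applies to $U_2$.

The balance equations on $C_4$ are $K\pi=0$. Summation gives $KT=0$ on $C_4$, and hence $KU_2=0$ there. Next, expand
$$(X^{-1}-1)(\mu_hX-\delta_1XY-\lambda_1)=a_1(1-X)+\delta_1(1-X)(1-Y)-\lambda_1(X^{-1}-1).$$
Add the corresponding expansion for the second coordinate, and use $1-XY=(1-X)+(1-Y)-(1-X)(1-Y)$. This gives the algebraic identity
$$(X^{-1}-1)U_1+(Y^{-1}-1)U_2=\kappa(1-X)(1-Y)T-KT, \tag{4}$$
which proves (3).

For the third part, define auxiliary values $T(k,-1)$, $k\ge1$, by requiring $KT(k,0)=0$. This is possible since $\lambda_2>0$, and it defines $U_2(k,-1)$. Now $KT$ vanishes at $(k,0)$, $(k,1)$ and $(k+1,1)$, so $KU_2(k,0)=0$. Identity (4) at $(k,0)$, together with the first part, gives
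$$U_2(k,-1)-U_2(k,0)=\kappa\pi(k,0). \tag{5}$$
Substituting (5) into $KU_2(k,0)=0$ finishes the proof. $\square$

The operators $K$ and $K^\circ$ generate a Markov chain, and they do not involve $\mu_h$ or $\mu_v$. This is why the next result needs no monotonicity.

**Theorem 1.** *For $i=1,2$ and every $n\in S$ with $n_i\ge1$, the number $U_{3-i}(n)$ has the sign of $\kappa$.*

*Proof.* By symmetry we consider $U_2$. Choose $\varepsilon\in\{-1,1\}$ with $\varepsilon\kappa\ge0$ and put $w=\varepsilon U_2$. Then $w$ vanishes on $\{n_1=0\}$ and tends to zero at infinity. Moreover $Kw=0$ on $C_4$ and $K^\circ w\le0$ on $C_1$.

Suppose that $w$ takes a negative value. It then attains its minimum at some $n$ with $n_1\ge1$. All differences in $Kw(n)$, or in $K^\circ w(n)$, are non-negative, and their weighted sum is non-positive. Hence $w(n-e_1)=w(n)$. Repeating this reaches $\{n_1=0\}$, a contradiction. Thus $w\ge0$.

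If $\kappa=0$, both choices of $\varepsilon$ are allowed and $U_2=0$. If $\kappa\ne0$ and $w(n)=0$ with $n_1\ge1$, the same argument in direction $-e_2$ gives $w(n_1,0)=0$. Then $K^\circ w(n_1,0)\ge0$, contrary to Lemma 2. $\square$

**Corollary 1.** *For $k\ge0$ let $V_k=\sum_{j>k}U_2(j,0)$ and $W_k=\sum_{j\ge1}U_1(k,j)$. Both have the sign of $\kappa$, and*
$$V_k+W_k=\kappa\,T(k+1,1). \tag{6}$$

*Proof.* The series converge because $N$ has finite mean, and their signs follow from Theorem 1. Summing (3) over $k<n_1\le l$ and $n_2\ge1$ gives
$$W_k-W_l+V_k-V_l=\kappa\big(T(k+1,1)-T(l+1,1)\big).$$
Let $l\to\infty$. Then $V_l\to0$, and $W_l\to0$ by dominated convergence. $\square$

### 4.2 Bounding the busy probabilities

Let $j_i=a_ip-\lambda_ib_{3-i}$. By (1),
$$j_2=\lambda_2(1-b_1)-\mu_v\pi(C_2)=b_1(1-b_1)(a_2\alpha_2-\mu_v\beta_2).$$

**Lemma 3.**

1. *The covariance $c$ has the sign of $\kappa$. If $\kappa=0$, then $\pi$ is a geometric product form.*
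2. *If $\mu_h\ge\mu_1$, then $\kappa(\bar\mu_v\alpha_2-\mu_v\beta_2)\le0$.*
3. *We have*
$$j_1\log\frac{\alpha_1}{\beta_1}+j_2\log\frac{\alpha_2}{\beta_2}\le\mu p\log\frac{p}{b_1b_2}. \tag{7}$$

*Proof.* Write $b^n=b_1^{n_1}b_2^{n_2}$, $f(n)=\pi(n)/b^n$ and $\phi(x)=x-1-\log x\ge0$. Let $P$ be the transition matrix. A distribution on $S$ with finite mean has finite entropy, so $\log f$ is $\pi$-integrable and its stationary mean increment is zero. Therefore
$$\sum_{n,n'}\pi(n)P(n,n')\,\phi\Big(\frac{f(n')}{f(n)}\Big)=\mathbb EH(N),\qquad H(n')=\sum_nb^{\,n-n'}P(n,n')-1 .$$
With $I_i$ the indicator that queue $i$ is non-empty,
$$\begin{aligned}H={}&\frac{\lambda_1}{b_1}I_1+\frac{\lambda_2}{b_2}I_2+b_1\big(\mu_1I_2+\mu_h(1-I_2)\big)+b_2\big(\mu_2I_1+\mu_v(1-I_1)\big)+\mu b_1b_2\\&-\lambda_1-\lambda_2-\mu_hI_1-\mu_vI_2+\kappa I_1I_2 .\end{aligned}$$
Taking expectations yields
$$\sum_{n,n'}\pi(n)P(n,n')\,\phi\Big(\frac{f(n')}{f(n)}\Big)=\kappa c. \tag{8}$$
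Hence $\kappa c\ge0$. If $\kappa c=0$, then $f$ is constant by irreducibility, so $\pi$ is a product form and $c=0$. In that case $b^n$ is an invariant measure, so $H\equiv0$, which forces $\kappa=0$. This proves the first part.

Suppose that step $u$ has probability $q$ from each state of a set $B$. By Jensen's inequality these transitions contribute at least
$$q\,\pi(B)\,\phi\Big(\frac{\pi(B+u)}{b^u\,\pi(B)}\Big)$$
to (8). The transitions that change the second coordinate form five such groups:
$$(u,B)=(e_2,\{n_1=0\}),\quad(e_2,\{n_1>0\}),\quad(-e_2,C_2),\quad(-e_2,C_4),\quad(-d,C_4).$$
Their lower bounds add up to
$$\begin{aligned}\mathcal E_2&=\lambda_2(1-b_1)\phi\Big(\frac{\beta_2}{b_2}\Big)+\lambda_2b_1\phi\Big(\frac{\alpha_2}{b_2}\Big)+\mu_v\pi(C_2)\phi\Big(\frac{b_2}{\beta_2}\Big)+a_2p\,\phi\Big(\frac{b_2}{\alpha_2}\Big)\\&=\delta_2c+j_2\log\frac{\alpha_2}{\beta_2}.\end{aligned}$$
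Divide $\mathcal E_2\le\kappa c$ by $b_1(1-b_1)$ and use $\kappa-\delta_2=a_2-\bar\mu_v$. This gives
$$(a_2\alpha_2-\mu_v\beta_2)\log\frac{\alpha_2}{\beta_2}\le(a_2-\bar\mu_v)(\alpha_2-\beta_2).$$
Here $a_2-\bar\mu_v=\mu_h-\mu_1$, and always $\alpha_2-\beta_2\le\alpha_2\log(\alpha_2/\beta_2)$. If $\mu_h\ge\mu_1$, it follows that
$$(\bar\mu_v\alpha_2-\mu_v\beta_2)\log(\alpha_2/\beta_2)\le0 .$$
The logarithm has the sign of $\kappa$, which proves the second part.

Finally, define $\mathcal E_1$ symmetrically. Only the step $-d$ is counted in both $\mathcal E_1$ and $\mathcal E_2$. Hence $\mathcal E_1+\mathcal E_2-\mu p\,\phi(b_1b_2/p)\le\kappa c$, which is (7). $\square$

### 4.3 Main result: Two geometric distributions enclose the moments

**Theorem 2.** *Let $R$ be as in Subsection 2.1, and let $\Delta>0$. If $\delta_1\kappa>0$, then for all $m\ge1$*
$$(1-r)^{-m}\ \le\ \mathbb E\binom{N_1+m}{m}\ \le\ (1-\bar r)^{-m},$$
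*and in particular*
$$\frac r{1-r}\ \le\ \mathbb EN_1\ \le\ \frac{\bar r}{1-\bar r}.$$
*Moreover $r\le\mathbb P(N_1>0)$, and if $\mu_h\ge\mu_1$ also $\mathbb P(N_1>0)\le\bar r$.*

*If $\delta_1\kappa<0$, all these bounds hold in the opposite direction. If $\delta_1\kappa=0$, then $N_1$ is geometric with parameter $r=\bar r$.*

*Proof.* If $\delta_1=0$, the first queue is an M/M/1 queue with load $r=\bar r=\lambda_1/\mu_h$. The case $\kappa=0$ and the statements on $\mathbb P(N_1>0)$ follow from Lemmas 1 and 3. So let $\delta_1\kappa\ne0$.

Put $A^{(0)}_k=T(k,0)$ and $A^{(m)}_k=\sum_{j\ge k}A^{(m-1)}_j$. Then $A^{(m)}_0=M_m$. We let $X$ act on the index $k$.

*Step 1: two recurrence inequalities.* The identity $U_1(k,0)=0$ reads
$$\delta_1T(k+1,1)=(\mu_hX-\lambda_1)A^{(0)}_k .$$
Inserting it into the definition of $U_2$ gives $\delta_1U_2(k+1,0)=Q_{\mu_v}(X)A^{(0)}_k$. Also, $Q_{\bar\mu_v}(x)=Q_{\mu_v}(x)-\kappa(1-x)(\mu_hx-\lambda_1)$. Summing over $k$ and using (6), we obtain
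$$Q_{\mu_v}(X)A^{(1)}_k=\delta_1V_k,\qquad Q_{\bar\mu_v}(X)A^{(1)}_k=-\delta_1W_k. \tag{9}$$
By Corollary 1 the two right-hand sides have opposite signs.

*Step 2: all moments are finite.* Corollary 1 gives $|V_k|\le|\kappa|A^{(0)}_k$. The polynomial $Q_{\mu_v}(x)-\Delta$ is divisible by $1-x$. So (9) implies
$$A^{(1)}_k\le C A^{(0)}_k=C\big(A^{(1)}_k-A^{(1)}_{k+1}\big)$$
for some constant $C$. Thus $A^{(1)}_k$, and with it every $A^{(m)}_k$, decays geometrically in $k$.

*Step 3: comparison.* Take either
$$(t,\varrho,\varepsilon)=(\mu_v,\ r,\ \operatorname{sign}\delta_1\kappa)\qquad\text{or}\qquad(t,\varrho,\varepsilon)=(\bar\mu_v,\ \bar r,\ -\operatorname{sign}\delta_1\kappa).$$
Factor $Q_t(x)=(x-\varrho)(g_0+g_1x)$. Then $g_1=\mu_h(a_2-t)$ and $g_0+g_1=\Delta/(1-\varrho)>0$. Put
$$y^{(m)}_k=\varepsilon\big(A^{(m)}_{k+1}-\varrho A^{(m)}_k\big).$$
Repeated summation of (9) gives
$$g_0y^{(m)}_k+g_1y^{(m)}_{k+1}\ge0\qquad(m\ge1,\ k\ge0). \tag{10}$$
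We claim that $y^{(m)}_0\ge0$ for all $m\ge1$.

If $g_1\le0$, then $0\le-g_1/g_0<1$. Iterating (10) gives $y^{(m)}_0\ge(-g_1/g_0)^ky^{(m)}_k$, and the right-hand side tends to zero.

If $g_1>0$, then $t<a_2$. For $t=\bar\mu_v$ this means $\mu_h>\mu_1$. For both choices of $t$, the bounds on $\mathbb P(N_1>0)$ therefore give $y^{(0)}_0=\varepsilon(b_1-\varrho)\ge0$. Since $y^{(m)}_1=y^{(m)}_0-y^{(m-1)}_0$, inequality (10) at $k=0$ reads
$$(g_0+g_1)\,y^{(m)}_0\ge g_1\,y^{(m-1)}_0 .$$
The claim follows by induction on $m$.

Finally, $y^{(m)}_0=\varepsilon\big((1-\varrho)M_m-M_{m-1}\big)$ and $M_0=1$. Hence $\varepsilon\big(M_m-(1-\varrho)^{-m}\big)\ge0$ for all $m$. $\square$

For $0\le s<1$ we have $\sum_ms^mM_m=\mathbb E(1-s)^{-N_1-1}$. The two geometric distributions therefore also enclose $\mathbb Ez^{N_1}$ for every $z\ge1$.

### 4.4 The distance between the bounds

Let $L=r/(1-r)$ and $\bar L=\bar r/(1-\bar r)$.

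**Proposition 2.** *Let $\Delta>0$.*

1. *If $\delta_1<0$, then $\bar L/L$ lies between $1$ and $1-\kappa/\mu_v$, whatever the arrival rates.*
2. *If $\delta_1\delta_2<a_1a_2$ and $(\lambda_1,\lambda_2)\to(a_1,a_2)$ with the service rates fixed, then*
$$\bar L/L\to1+\frac{\delta_1\kappa}{a_1a_2-\delta_1\delta_2}.$$

*Proof.* The equation $Q_t(\varrho)=0$ can be written as
$$a_2+t\,\frac{1-\varrho}{\varrho}=\frac{-\lambda_2\delta_1}{\lambda_1-\mu_h\varrho}.$$
For $\delta_1<0$ both roots are below $\lambda_1/\mu_h$, where the right-hand side increases with $\varrho$. Hence $\bar L-L$ and $\bar\mu_v/\bar L-\mu_v/L$ have the same sign. This is the first part.

In the limit of the second part, $\Delta\to0$ and $Q_t'(1)\to a_1a_2-\delta_1(t-a_2)$. For $t=\mu_v$ this limit is positive by assumption. For $t=\bar\mu_v$ it equals $a_1a_2+\delta_1\mu+\delta_1^2\ge a_1a_2-\mu^2/4>0$. Hence $1-\varrho\sim\Delta/Q_t'(1)$ in both cases. $\square$

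## 5 Generalization and variations

### 5.1 Routing

Add a step $e_2-e_1$ with probability $\tau_1$ whenever $n_1>0$, and a step $e_1-e_2$ with probability $\tau_2$ whenever $n_2>0$. We continue to assume positive recurrence and finite means.

**Proposition 3.** *Add $(\tau_1X-\tau_2Y)T$ to $U_1$ and subtract it from $U_2$. Then Theorem 1, Corollary 1 and the first part of Lemma 3 hold with the same $\kappa$.*

*Proof.* The first part of Lemma 2 is again the flow balance between columns or rows. The operator $K$ gains $\tau_1(XY^{-1}-1)+\tau_2(X^{-1}Y-1)$, and (4) remains valid.

The equations $KT(k,0)=0$ now prescribe $\lambda_2T(k,-1)+\tau_1T(k+1,-1)$, and can be solved recursively. For any solution, (5) holds. Let $K^\circ$ be $K$ with $Y^{-1}$ replaced by $1$. Then
$$K^\circ U_2(k,0)=-\kappa\big(\lambda_2\pi(k,0)+\tau_1\pi(k+1,0)\big),$$
and the proofs of Theorem 1 and Corollary 1 apply.

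The function $H$ gains $\tau_1(b_1I_2/b_2-I_1)+\tau_2(b_2I_1/b_1-I_2)$. This has mean zero and no term in $I_1I_2$, so the argument based on (8) is unchanged. $\square$

### 5.2 Reflected Brownian motion

Consider an SRBM on $[0,\infty)^2$ with positive definite covariance matrix $\Sigma$, reflection matrix $\Gamma$ and drift $-v$, where
$$\Gamma=\begin{pmatrix}1&\gamma_1\\ \gamma_2&1\end{pmatrix},\qquad v=\Gamma\ell .$$
It is positive recurrent if and only if $\det\Gamma>0$ and $\ell_1,\ell_2>0$ [17], which we assume. Let $Z$ have the stationary distribution $\pi$. Put $\sigma_i=\Sigma_{ii}/2$ and
$$\mathcal A=\sigma_1\partial_1^2+\sigma_2\partial_2^2+\Sigma_{12}\partial_1\partial_2-v\cdot\nabla .$$

We use the following known facts. The distribution $\pi$ has a density [6, 18] and finite mean [5]. There are finite measures $\nu_i$ on $\{z_i=0\}$, absolutely continuous with respect to length, such that
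$$\int\mathcal Af\,d\pi+\int(\partial_1+\gamma_2\partial_2)f\,d\nu_1+\int(\gamma_1\partial_1+\partial_2)f\,d\nu_2=0 \tag{11}$$
for all $f\in C_b^2$ [6, 18].

In this subsection let
$$\kappa=\Sigma_{12}-\gamma_1\sigma_2-\gamma_2\sigma_1,$$
so that $\kappa=0$ is the skew-symmetry condition for a product form. Define
$$\eta=\frac{\Sigma_{11}}{2\ell_1},\qquad \bar\eta=\frac{\Sigma_{11}-2\gamma_1\Sigma_{12}+\gamma_1^2\Sigma_{22}}{2\ell_1\det\Gamma}=\eta-\frac{\gamma_1\kappa}{\ell_1\det\Gamma}.$$
These are the approximations of $\mathbb EZ_1$ from [18] and [7], respectively.

**Theorem 3.** *For every such SRBM and every $x\ge0$, the mean residual life $\mathbb E[Z_1-x\mid Z_1>x]$ lies between $\eta$ and $\bar\eta$. Consequently, for every increasing convex $F$, $\mathbb EF(Z_1)$ lies between its values for the exponential distributions with means $\eta$ and $\bar\eta$.*

*The hazard rate of $Z_1$ is everywhere at least $1/\eta$ if $\gamma_1\kappa\ge0$, and everywhere at most $1/\eta$ if $\gamma_1\kappa\le0$.*

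*Proof.* Let $K=\mathcal A+2v\cdot\nabla$ be the formal adjoint of $\mathcal A$, and let $T(z)=\mathbb P(Z\ge z)$. We also write $\pi$ for the density. Define
$$U_1=(\sigma_1\partial_1+\gamma_1\sigma_2\partial_2+v_1)T,\qquad U_2=(\sigma_2\partial_2+\gamma_2\sigma_1\partial_1+v_2)T .$$

*Step 1: regularity away from the origin.* By (11), the density is a distributional solution of $K\pi=0$. On the open horizontal axis it satisfies
$$\sigma_2\partial_2\pi+(\Sigma_{12}-\gamma_1\sigma_2)\partial_1\pi+v_2\pi=0,$$
and on the open vertical axis the symmetric condition. Solutions of a constant-coefficient elliptic equation with a non-tangential first-order condition on a flat boundary are smooth up to that boundary [19, Section 20.1 and Appendix B.2]. So $\pi$ is smooth on the closed quadrant minus the origin.

For $\varphi$ smooth with compact support in the open quadrant, apply (11) to $f(z)=\int_{y\le z}\varphi(y)\,dy$. This gives $KT=0$ in the open quadrant, so $T$ is smooth there.

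*Step 2: $\nabla T$ is continuous on the closed quadrant and vanishes at infinity.* For $\psi\in C_b^2[0,\infty)$ put $f_x(z)=(1-e^{x-z_1})\psi(z_2)$. Apply (11) to $\int_0^{z_1}\varphi(x)f_x(z)\,dx$ with $\varphi\in C_c^\infty(0,\infty)$. For almost every $x>0$ we obtain
$$\sigma_1\int_0^\infty\psi(y)\pi(x,y)\,dy=-\int_{z_1>x}\mathcal Af_x\,d\pi-\int_{z_1>x}(\gamma_1\partial_1+\partial_2)f_x\,d\nu_2. \tag{12}$$
Taking smooth cut-off functions for $\psi$, and using Fatou's lemma for exceptional $x$, gives
$$\int_y^\infty\pi(x,y')\,dy'\le C\,(\pi+\nu_2)\{z_1>x,\ z_2\ge y-1\}.$$
Hence $\partial_1T$ is continuous on $\{x>0\}$ and vanishes at infinity.

The right-hand side of (12) is continuous in $x\ge0$. At $x=0$ it equals $\int\psi\,d\nu_1$, by (11) applied to $f_0$. So the measures $\sigma_1\pi(x,y)\,dy$ converge weakly to $\nu_1$ as $x\downarrow0$. Since $\nu_1$ has no atoms, their tail functions converge uniformly. Thus $\partial_1T$ extends continuously to $x=0$.

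The same holds for $\partial_2T$, with $\sigma_2\partial_2T(x,0)=-\nu_2\{z_1\ge x\}$. Moreover $T$ is $C^2$ up to the open horizontal axis. Indeed, $\partial_1\partial_2T=\pi$ and $\partial_1^2T(x,y)=\partial_1^2T(x,1)-\int_y^1\partial_1\pi(x,y')\,dy'$, while $KT=0$ determines $\partial_2^2T$. The vertical axis is symmetric.

*Step 3: the sign rule.* Apply (11) to functions of $z_1$ alone. The density $h$ of $Z_1$ then satisfies $\sigma_1h'+v_1h=\gamma_1\nu_2$ on $(0,\infty)$. Integration over $(x,\infty)$ gives $U_1(x,0)=0$. Likewise $U_2(0,y)=0$. From $KT=0$ we get $KU_i=0$ and
$$\partial_1U_1+\partial_2U_2=-\kappa\pi. \tag{13}$$
In particular $\partial_2U_2=-\kappa\pi$ on the open horizontal axis.

Choose $\varepsilon\in\{-1,1\}$ with $\varepsilon\kappa\ge0$, and suppose that $\varepsilon U_2$ takes a negative value. By Step 2 it attains a negative minimum, which is not on $\{z_1=0\}$. The strong maximum principle excludes the interior. At a minimum on the open horizontal axis, Hopf's lemma gives $\varepsilon\partial_2U_2>0$, a contradiction. Hence $\varepsilon U_2\ge0$, and by symmetry $\varepsilon U_1\ge0$.

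*Step 4: the marginal.* Let $A(x)=T(x,0)$. Evaluating $U_1-\gamma_1U_2$ on the horizontal axis gives
$$\ell_1\det\Gamma\,\big(A(x)+\eta A'(x)\big)=-\gamma_1U_2(x,0). \tag{14}$$
This proves the statement on the hazard rate.

Integrate (13) over $[x,x']\times[0,\infty)$. The term $\int_0^\infty U_1(x',y)\,dy$ tends to zero along a sequence $x'\to\infty$. Indeed, the contributions of $T$ and $\partial_2T$ are multiples of $\mathbb E[Z_2;Z_1\ge x']$ and $A(x')$, while $\iint|\partial_1T|=\mathbb EZ_2<\infty$. Therefore
$$\int_x^\infty U_2(s,0)\,ds+\int_0^\infty U_1(x,y)\,dy=\kappa A(x).$$
By Step 3 the first integral equals $\theta(x)\kappa A(x)$ for some $\theta(x)\in[0,1]$. Integrating (14) now gives
$$\int_x^\infty A(s)\,ds=\big(\eta+\theta(x)(\bar\eta-\eta)\big)A(x),$$
which is the statement on the mean residual life.

Let $\eta_-\le\eta_+$ be $\eta$ and $\bar\eta$ in increasing order. The function $\Lambda(x)=\mathbb E(Z_1-x)^+$ satisfies $-\eta_-\Lambda'\le\Lambda\le-\eta_+\Lambda'$ and $\eta_-\le\Lambda(0)\le\eta_+$. Hence
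$$\eta_-e^{-x/\eta_-}\le\Lambda(x)\le\eta_+e^{-x/\eta_+},$$
which is the comparison for increasing convex functions. $\square$

Both bounds are asymptotically attained. By [15, Corollary 2], $Z_1/\eta$ converges in distribution to a standard exponential variable if $\ell=(\epsilon,\epsilon^2)$ and $\epsilon\to0$. The same holds for $Z_1/\bar\eta$ if $\ell=(\epsilon^2,\epsilon)$. Theorem 3 supplies uniform integrability. Thus, for given $\Sigma$ and $\Gamma$, the constants $\ell_1\eta$ and $\ell_1\bar\eta$ are the exact extremes of $\ell_1\mathbb EZ_1$ over all stable drifts.

## 6 Examples

The walks below have $a_1=a_2=1$ and $\lambda_1=\lambda_2=\lambda<1$. They satisfy the strict drift criteria of [11], so they are positive recurrent with finite means. All bounds are rounded outwards.

### 6.1 Joint departures

We return to Section 3 with $\mu=1$ and $\mu^*=0.4$, so that $\delta_1=-0.6$ and $\kappa=-0.2$. Theorem 2 gives the following values.

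| $\lambda$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| lower bound on $\mathbb EN_1$ | 1.76 | 14.6 | 158 |
| upper bound on $\mathbb EN_1$ | 2.04 | 17.3 | 189 |

The last two loads are beyond the range in which the programs of [14] are feasible.

By (1) and symmetry, the probability $\pi(0,0)=1-2b_1+p$ is a decreasing affine function of $b_1$. For every $\mu^*<\mu/2$ and $\lambda<\mu$, Theorem 2 therefore gives
$$\pi(0,0)\le(1-r)^2,\qquad\text{where}\quad\mu r^2+\mu^*r(1-r)=\lambda .$$
The interval in [14, Proposition 3] is centered at the same expression with $\mu^*$ replaced by $\mu/2$. Since $r$ decreases with $\mu^*$, our upper bound lies below that center.

A lower bound follows from (7). By (1), each quantity in (7) is an explicit function of $p$. The left-hand side minus the right-hand side equals
$$\sum q\,\pi(B)\log\frac{\pi(B)}{\pi(B+u)},$$
summed over the nine groups of transitions in the proof of Lemma 3. This is convex in $p$, so (7) confines $p$ to an interval. For $\lambda=0.3$ and $\mu^*=0.4$, inequality (7) holds at $b_1=r\approx0.448$ and fails at $b_1=0.462$. Hence
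$$0.268\le\pi(0,0)\le0.305 .$$
The upper bound of [14, Proposition 3] is $0.407$.

### 6.2 Coupled processors

Let $\mu_1=\mu_2=1$, $\mu_h=1.5$ and $\mu_v=0.6$. The first processor speeds up when the other is idle and the second slows down, so neither monotone comparison from the introduction applies. Here $\delta_1=0.5$ and $\kappa=0.1$.

| $\lambda$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| lower bound on $\mathbb EN_1$ | 0.740 | 7.10 | 79.1 |
| upper bound on $\mathbb EN_1$ | 0.768 | 7.41 | 82.5 |

By Proposition 2, the ratio of the bounds tends to $25/24$ as $\lambda\uparrow1$.

## 7 Discussion

For the walks of Subsection 2.1 with $\Delta>0$, decoupling the queues and perturbing the opposite axis err in opposite directions. The sign of $\delta_1\kappa$ tells which approximation is too optimistic. For SRBM in the quarter-plane, the corresponding statement holds throughout the positive recurrent, non-degenerate case.

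The discrete results do not cover all walks admitted in [14]. With simultaneous arrivals, or arrival probabilities that change on the axes, the constant $\kappa$ in (4) becomes a difference operator, and the source term need not have one sign. With routing we have proved the sign rule, but not Theorem 2. We have also not determined whether $\operatorname{Cov}(N_1,N_2)$ always has the sign of $\kappa$. In higher dimensions the analogue of $U_i$ vanishes on an axis rather than on a face, so a different argument would be required.
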